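\documentclass[10pt,twocolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Joint Network-Source Coding: The Exact Worst-Case Region for Given Max-Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source is sent through a network of capacity-limited links and reconstructed, with loss, at sinks of unequal max-flow. We determine exactly which distortions, prescribed as a function of max-flow, are achievable on every network. The source is memoryless, and either has finite alphabets or is real, of finite variance, under squared error. The region has a single-letter form, and for successively refinable sources it contains the diversity routing region of Sarshar and Wu. It is attained by the known combination of priority encoding with network coding. The main new result is a converse, valid for all joint network-source codes, which has no gap. For a successively refinable source with rate-distortion function $R_X$, it shows that a nonincreasing profile $d(c)$ is achievable on every network if and only if $\int_0^\infty R_X(d(c))\,c^{-2}dc\le 1$. We also give an explicit enlargement of the region on each fixed acyclic network. By the converse, no such gain can be uniform in the number of sinks.
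\end{abstract}

\section{Introduction}

\subsection{Max-Flow Guarantees: Problem Formulation}

In joint network-source coding (JNSC), several sinks reconstruct the same source from whatever a network can bring them, and a well connected sink may do better than a poorly connected one. For lossless multicast, the max-flows of the sinks determine what is achievable \cite{acly}. For lossy multicast they do not. This paper determines how much they guarantee.

We use the model of Sarshar and Wu \cite{sw}, with rates in nats per source symbol. Its ingredients are:\\
(1) A finite directed graph $G$ with link capacities $R(e)$.\\
(2) A set $S$ of source nodes, which observe $X$ and may be merged into one node, and a set $T$ of sinks outside $S$. The max-flow $c(t)$ from $S$ to each sink $t$ is assumed positive.\\
(3) An i.i.d.\ source $X$ and a per-letter distortion $\rho\ge0$. Throughout, we assume one of two cases:
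\begin{itemize}
\item[(A)] the source and reproduction alphabets are finite, and $\rho$ is finite;
\item[(B)] $X$ is real, $\Ex X^2<\infty$, and $\rho(x,\hat x)=(x-\hat x)^2$.
\end{itemize}
We put $d_{\max}=\min_{\hat x}\Ex\rho(X,\hat x)$.

Codes are block codes as in \cite{acly}. On an acyclic network, a code of length $n$ places on link $e$ a message with at most $\exp(nR(e))$ values. This message is an arbitrary function of $X^n$ if $e$ leaves a source node, and of the messages entering the tail of $e$ otherwise. A vector $(d_t,t\in T)$ is achievable if for every $\epsilon>0$ some code has expected distortion at most $d_t+\epsilon$ at each sink $t$.

A network has \emph{type} $\bc=(c_1,\dots,c_L)$ if $c_1<\dots<c_L$ are the distinct values of $c(t)$. The sinks with max-flow $c_\ell$ form the class $T_\ell$. We call $\bd\in\mathbb{R}^L$ achievable on the network if assigning $d_\ell$ to all of $T_\ell$, for every $\ell$, gives an achievable vector. Our problem is to find the vectors $\bd$ that are achievable on every network of type $\bc$.

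\subsection{Priority Encoding and Multiple Descriptions}

The main theorem of \cite{sw} routes the descriptions of a priority encoding transmission (PET) code \cite{pet} along a rainbow network flow. Suppose that sink $t$ collects distinct descriptions of total rate $q_t$. The theorem states that
\begin{equation}\label{eq:sw}
d_t=D_X\Big(\int_0^{q_t}x\,y(x)\,dx\Big)
\end{equation}
is achievable for every probability density $y$ on $(0,\infty)$. Here $D_X$ is the distortion-rate function, and the proof takes the source to be successively refinable \cite{ec}. These vectors form the region $\mathcal{B}(G)$. No converse is given.

Every description that reaches $t$ crosses every cut between $S$ and $t$, so $q_t\le c(t)$. Later work added network coding to rainbow flows \cite{sws} and combined PET with linear network codes \cite{cwj,sk,rw}. The latter combination in effect replaces $q_t$ by $c(t)$ in (\ref{eq:sw}).

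One would expect a further gain from replacing PET, which is a suboptimal multiple description code \cite{oz,ppr}. Take a unit Gaussian source and the five-node example of \cite{sw}, whose type is $(c,2c)$. PET is limited by
\begin{equation}\label{eq:ex}
d_1d_2\ge e^{-4c}.
\end{equation}
On the other hand, any $j$ independently quantized descriptions of rate $c$ give distortion $1/(1+j(e^{2c}-1))$. The values for $j=1,2$ violate (\ref{eq:ex}) for every $c>0$.

Accordingly, the earlier lossy converses for PET that we know of are approximate. The closest is due to Tian, Mohajer and Diggavi \cite{tmd}: in the symmetric Gaussian multiple description problem, PET is within $1.48$ bits per description of the optimum. For general networks under squared error, separation is known to lose at most half a bit per additional user \cite{tcds}. Exact optimality is known for lossless layered messages \cite{pet,yz}.

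We prove that over all networks of a given type the gap is zero. In the example, a pair $1\ge d_1\ge d_2$ is achievable on every network of type $(c,2c)$ precisely when (\ref{eq:ex}) holds. Three comments place this result.

$\centerdot$ The basic inner bound is, in substance, that of \cite{cwj,sk,rw}. We enlarge it on each acyclic network by an elementary change of basis, in the spirit of the codes for unequal demands in \cite{ny,cb}. The main contribution is the converse.

$\centerdot$ The characterization concerns the worst network of a type, and our worst networks are very large. We do not determine the region of an individual network, where codes adapted to the topology can do better.

$\centerdot$ The converse uses Han's dual total correlation \cite{han} and the I-MMSE formula \cite{gsv}. Auxiliary Gaussian noise goes back to Ozarow \cite{oz}, who adds it to the source, whereas we add it to the sinks' estimates. The idea of removing correlations by such an observation comes from stochastic localization \cite{eldan,em}.

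Section \ref{sec:net} constructs the network used in the converse. Section \ref{sec:res} states and proves the results.

\section{The Halving Forest Network}\label{sec:net}

Fix a type $\bc$ and put $C=c_L+5$. The construction has three parameters: a rational $\eta\in(0,1/C)$, a depth $s\ge1$ and a branching number $K$.

The relays form $K$ trees. The single source node feeds $K$ relays of depth $0$, and each relay of depth $m<s$ has $K$ children. The only link entering a relay of depth $m$ has capacity
\[
a_m=\eta^3\,2^{-m}.
\]

A \emph{selection under} a relay $v$ is a random set of leaves, defined recursively. If $v$ is a leaf, it is $\{v\}$. Otherwise, draw two children of $v$ uniformly and independently, and take the union of independent selections under them.

A \emph{probe} is a random set of relays, together with a size. Draw $m\in\{1,\dots,s\}$ with probability
\[
p_m=2^m/(2^{s+1}-2),
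\]
and then a uniform relay $v$ of depth $m-1$. With probability $\eta$ the probe is \emph{coarse}: it equals $\{v\}$ and has size $a_{m-1}$. Otherwise it is \emph{fine}: it is a selection under a uniform child of $v$ and has size $a_m$. Every size is at most $\eta^3$, and the mean size is
\begin{equation}\label{eq:mu}
\mu=(1+\eta)\sum_{m=1}^s p_ma_m=\frac{(1+\eta)\,s\,\eta^3}{2^{s+1}-2}.
\end{equation}

Let $\omega_1,\omega_2,\dots$ be independent probes. Let $w=\lceil\eta/\mu\rceil$, and let $U$ be uniform on $\{1,\dots,w\}$ and independent of the probes. Define
\[
j_\ell=\Big\lceil\frac{c_\ell+\eta}{\mu}\Big\rceil+U,\qquad
J_\ell=\Big\lceil\frac{c_\ell+\eta}{\mu}\Big\rceil+w .
\]
Then $j_1\le\dots\le j_L$, and
\begin{equation}\label{eq:j}
c_\ell+\eta\le\mu j_\ell\le\mu J_\ell\le c_\ell+4\eta .
\end{equation}

Let $\Omega$ record $U$ and all draws made for the first $J_L$ probes. Call $\Omega$ \emph{$\ell$-good} if the probes $\omega_1,\dots,\omega_{j_\ell}$ satisfy three conditions:\\
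(1) they lie in different trees;\\
(2) no step of their selections drew the same child twice;\\
(3) their sizes add up to at least $c_\ell$.

For each $\ell$ and each $\ell$-good value of $\Omega$, create a number of sinks proportional to the probability of that value. This is possible because there are finitely many values and their probabilities are rational. These sinks form $T_\ell$. Each has its own collector node, which receives a link of capacity $1$ from every relay in $\omega_1\cup\dots\cup\omega_{j_\ell}$. The only link entering the sink comes from its collector and has capacity $c_\ell$. We call the result the \emph{halving forest network}.

\begin{lem}\label{lem:net}
Given $\bc,\eta,s$, the following holds for all large $K$. For each $\ell$, $\Omega$ is $\ell$-good with probability at least $1-C\eta$, and the network has type $\bc$.
\end{lem}

\begin{IEEEproof}
Given $U$, the total size of the $j_\ell$ probes has mean $\mu j_\ell\ge c_\ell+\eta$ and variance at most $\eta^3\mu j_\ell\le\eta^3(c_L+4)$. By Chebyshev's inequality, the third condition fails with probability at most $(c_L+4)\eta$. The first two fail with total probability at most $(J_L^2+2^sJ_L)/K$. This is at most $\eta$ for large $K$, since $J_L$ does not depend on $K$. In particular $T_\ell$ is nonempty.

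A flow of value $a_m$ can reach any relay of depth $m$. By splitting in halves, it can continue to the leaves of any selection under that relay with no repeated child. So for $\ell$-good $\Omega$ each probe supports a flow equal to its size, and these flows use different trees. Every sink of $T_\ell$ therefore has max-flow exactly $c_\ell$.
\end{IEEEproof}

\section{Achievability and Converse Results}\label{sec:res}

For $\bd\in\mathbb{R}^L$, let $\cR(\bd)$ be the set of $\br\in\mathbb{R}^L$ for which some test channel from $X$ to $(\hat X_1,\dots,\hat X_L)$ satisfies
\[
\Ex\rho(X,\hat X_\ell)\le d_\ell,\qquad I(X;\hat X_1,\dots,\hat X_\ell)\le r_\ell
\]
for all $\ell$. Mutual information is convex in the channel, so $\cR(\bd)$ is convex. For the same reason, replacing all outputs by the best constant with probability $\theta$ gives
\begin{equation}\label{eq:mix}
\br\in\cR(\bd)\ \Longrightarrow\ (1-\theta)\br\in\cR(\bd+\theta d_{\max}\one).
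\end{equation}

Put $\lambda_\ell=1/c_\ell-1/c_{\ell+1}>0$, where $1/c_{L+1}=0$. With $r_0=0$, define
\[
\Lambda(\br)=\sum_{\ell=1}^L\lambda_\ell r_\ell=\sum_{\ell=1}^L\frac{r_\ell-r_{\ell-1}}{c_\ell}.
\]
The \emph{max-flow region} is
\[
\cM(\bc)=\operatorname{cl}\{\bd:\ \Lambda(\br)\le1\text{ for some }\br\in\cR(\bd)\}.
\]
Raising coordinates of a vector does not take it out of $\cM(\bc)$. We can now state the main result.

\begin{thm}\label{main}
In cases (A) and (B), a vector $\bd$ is achievable on every network of type $\bc$ if and only if $\bd\in\cM(\bc)$. The same holds if only acyclic networks are considered.
\end{thm}

Recall that $X$ is successively refinable if $(R_X(d_\ell))_\ell\in\cR(\bd)$ whenever $d_1\ge\dots\ge d_L$ and these rates are finite. For such sources the answer is a single inequality.

\begin{cor}\label{cor:int}
Let $X$ be successively refinable and let $d:(0,\infty)\to\mathbb{R}$ be nonincreasing. The vector $(d(c(t)),t\in T)$ is achievable on every network if and only if
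\begin{equation}\label{eq:int}
\int_0^\infty\frac{R_X(d(c))}{c^2}\,dc\le1 .
\end{equation}
\end{cor}

\begin{IEEEproof}
By refinability and the lower semicontinuity of $R_X$, the vector $(d(c_\ell))_\ell$ lies in $\cM(\bc)$ exactly when $\sum_\ell\lambda_\ell R_X(d(c_\ell))\le1$. Since $\lambda_\ell=\int_{c_\ell}^{c_{\ell+1}}c^{-2}dc$ and $R_X(d(c))$ is nondecreasing, this sum is a lower sum for the integral in (\ref{eq:int}). Its supremum over all types is the integral. Now apply Theorem \ref{main}.
\end{IEEEproof}

For $d(c)=D_X(\int_0^cxy(x)dx)$, exchanging the integrals bounds the left side of (\ref{eq:int}) by $\int y=1$. Since $q_t\le c(t)$, we recover the achievability of $\mathcal{B}(G)$.

For a unit Gaussian source there are two further consequences. First, suppose the max-flows may be any numbers in $[a,b]$. The largest $\alpha$ for which $d_t=e^{-2\alpha c(t)}$ is always achievable is exactly $1/(1+\ln(b/a))$, because the supremum of $\sum_\ell(c_\ell-c_{\ell-1})/c_\ell$, with $c_0=0$, is $1+\ln(b/a)$. This holds at low rates as well as high. Second, independent descriptions achieve $1/(1+2q_t)$ on every discrete rainbow flow. Yet for no $\alpha>0$ is $1/(1+\alpha c(t))$ achievable on every network, because the integral in (\ref{eq:int}) diverges.

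We split Theorem \ref{main} into two statements, each somewhat stronger than it needs. The first is the direct part.

\begin{thm}\label{thm:ach}
Every $\bd\in\cM(\bc)$ is achievable on every network of type $\bc$. If the network is acyclic, so is the vector $\bd^+$ with $d_L^+=d_L$ and
\[
d_\ell^+=d_\ell-\frac{c_\ell}{c_{\ell+1}|T_\ell|}\,(d_\ell-d_{\ell+1}),\qquad \ell<L .
\]
\end{thm}

\begin{IEEEproof}
The achievable set is closed, and $\bd^+$ is continuous and nondecreasing in $\bd$. By (\ref{eq:mix}) we may therefore assume that $\bd$ is met by a test channel whose informations $r_\ell=I(X;\hat X_1,\dots,\hat X_\ell)$ satisfy $\Lambda(\br)<1$. In case (B), quantize $X$ and all $\hat X_\ell$ finely to finite sets. This increases no $r_\ell$ and changes root mean square errors arbitrarily little. So it is enough to treat finite alphabets.

The successive refinement theorem \cite{rim,eff} gives, for any $\xi>0$, a block code with $L$ layers in which layer $\ell$ has rate at most $r_\ell-r_{\ell-1}+\xi$, and the first $\ell$ layers yield distortion at most $d_\ell+\xi$. For small $\xi$ we can choose
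\[
y_\ell>\frac{r_\ell-r_{\ell-1}+\xi}{c_\ell},\qquad\sum_\ell y_\ell\le1 .
\]
Reserve the fraction $y_\ell$ of every link for layer $\ell$. In this share, each sink of $T_\ell\cup\dots\cup T_L$ has max-flow at least $y_\ell c_\ell$. A common message can be multicast at any rate below the smallest max-flow of its receivers \cite{acly}. Coding over many source blocks, we thus deliver layer $\ell$ to all these sinks. This proves the first claim.

For the second claim, fix $\ell<L$ and change only the transport of layer $\ell+1$. Divide the source blocks into $|T_\ell|$ equal batches, one for each $t\in T_\ell$. Fix a large integer $h$. Write layer $\ell+1$ of the batch of $t$, in block order, as a vector in $\mathbb{F}_q^h$, where $q$ is a power of two that grows with the batch. Round the reserved link shares down to whole field symbols. Because the bound on $y_{\ell+1}$ is strict, for large $h$ the sinks of the classes above $\ell$ still have max-flow at least $h$ symbols. Likewise $t$ has at least $h'=\lceil hc_\ell/c_{\ell+1}\rceil$.

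On an acyclic network over a large enough field, there is a linear code that gives every node a linear image of the input whose rank is the smaller of $h$ and the node's max-flow \cite{lyc}. Precede this code by an invertible linear map, chosen so that the functionals available at $t$ include the first $h'$ coordinates. The higher classes still decode the whole vector. Sink $t$ now reads layer $\ell+1$ on a fraction $c_\ell/c_{\ell+1}-o(1)$ of its batch, and it already has the earlier layers. Using the finer reconstruction on these blocks gives $d_\ell^+$. Different $\ell$ involve different layers, so all the gains hold together.
\end{IEEEproof}

For a Gaussian source and $L\ge2$, take a strictly decreasing $\bd$ with $d_1\le d_{\max}$ and $\sum_\ell\lambda_\ell R_X(d_\ell)=1$. Then $\bd^+\notin\cM(\bc)$. So in this case every acyclic network of type $\bc$ achieves strictly more than $\cM(\bc)$, and the $\epsilon$ in the next theorem cannot be dropped.

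\begin{thm}\label{thm:conv}
For every type $\bc$ and every $\epsilon>0$ there is an acyclic network of type $\bc$ with the following property. For any code of any length, let $\bar d_\ell$ be the expected distortion averaged over the sinks of $T_\ell$. Then $\bar\bd+\epsilon\one\in\cM(\bc)$.
\end{thm}

Since only class averages enter, the theorem also covers collective fidelity. For weights $\mathbf{p}\ge0$, the supremum over networks of type $\bc$ of the best attainable $\mathbf{p}^T\bar\bd$ equals $\inf_{\bd\in\cM(\bc)}\mathbf{p}^T\bd$.

The proof rests on two facts. In the halving forest, a slightly noisy version of a sink's best estimate depends very little on any single probe. Any variable with this property obeys the rate constraint of PET. We establish these facts through four lemmas.

For random vectors write $\langle F,F'\rangle=\Ex[F^TF']$ and $\|F\|^2=\langle F,F\rangle$. The letter $N$, with or without a subscript, denotes a standard Gaussian vector independent of everything else. The I-MMSE formula \cite{gsv} states that if $\|F\|<\infty$, then
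\begin{multline}\label{eq:immse}
I(F;\sqrt\tau F+N)\\=\frac12\int_0^\tau\big\|F-\Ex[F\mid\sqrt xF+N]\big\|^2dx .
\end{multline}
By averaging, it also holds conditionally on a finite-valued variable.

The first lemma concerns pieces of one message that are nearly independent in pairs.

\begin{lem}\label{lem:key}
Let $\|\Phi\|<\infty$, let $Z$ and $A$ be finite-valued, and let $B_k$ be finitely many functions of $A$, with probability weights $\pi_k$. Put $F_k=\Ex[\Phi|Z,B_k]$ and
\begin{align*}
g&=\big\|\Ex[\Phi|Z,A]-\Ex[\Phi|Z]\big\|^2,\\
b&=\sum_{k,l}\pi_k\pi_l\,I(B_k;B_l|Z),
\end{align*}
where the sum includes $k=l$. Then for all $\tau>0$,
\[
\sum_k\pi_k\,I(B_k;\sqrt\tau F_k+N\mid Z)\le(\tau g/2)^{2/3}\,b^{1/3}.
\]
\end{lem}

\begin{IEEEproof}
For $x\in[0,\tau]$ let $Y_k=\sqrt xF_k+N_k$, and define
\begin{gather*}
\Delta_k=F_k-\Ex[F_k|Z,Y_k],\qquad u_k=\|\Delta_k\|^2,\\
\tilde u_{kl}=\big\|\Ex[\Delta_k|Z,Y_k,B_l]\big\|^2 .
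\end{gather*}
Put $\Delta=\sum\pi_k\Delta_k$, $u=\sum\pi_ku_k$ and $\tilde u=\sum\pi_k\pi_l\tilde u_{kl}$.

The residual $\Delta_k$ is orthogonal to all square-integrable functions of $(Z,Y_k)$. It is itself a function of $(Z,B_k,N_k)$, and hence of $(Z,A,N_k)$. Therefore
\begin{align*}
u_k&=\langle\Delta_k,F_k\rangle=\langle\Delta_k,\Phi\rangle\\
&=\big\langle\Delta_k,\ \Ex[\Phi|Z,A]-\Ex[\Phi|Z]\big\rangle .
\end{align*}
Averaging over $k$ and applying Cauchy--Schwarz gives $u^2\le g\|\Delta\|^2$.

For $k\ne l$, condition on $(Z,Y_k,B_l,N_l)$. This determines $\Delta_l$, while $N_l$ is independent of $(\Delta_k,Z,Y_k,B_l)$. Hence
\[
\langle\Delta_k,\Delta_l\rangle=\big\langle\Ex[\Delta_k|Z,Y_k,B_l],\Delta_l\big\rangle\le\sqrt{\tilde u_{kl}\,u_l}.
\]
The bound also holds for $k=l$, where $\tilde u_{kk}=u_k$. Averaging gives $\|\Delta\|^2\le\sqrt{\tilde uu}$. Thus, for every $x$,
\begin{equation}\label{eq:u}
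u\le g^{2/3}\,\tilde u^{1/3}.
\end{equation}

Now $\tilde u_{kl}$ is the decrease in the minimum mean square error of $F_k$ when $B_l$ is added to $(Z,Y_k)$. Take $Y_k$ at $x=\tau$ in the information terms below. By (\ref{eq:immse}),
\begin{align*}
\frac12\int_0^\tau u_k\,dx&=I(F_k;Y_k|Z)=I(B_k;Y_k|Z),\\
\frac12\int_0^\tau\tilde u_{kl}\,dx&=I(F_k;Y_k|Z)-I(F_k;Y_k|Z,B_l)\\
&=I(B_l;Y_k|Z)\le I(B_l;B_k|Z).
\end{align*}
So the left side of the lemma equals $\frac12\int_0^\tau u\,dx$, and $\int_0^\tau\tilde u\,dx\le2b$. By (\ref{eq:u}) and H\"older's inequality, $\frac12\int_0^\tau u\,dx\le\frac12(\tau g)^{2/3}(2b)^{1/3}$, which is the claim.
\end{IEEEproof}

From here on, fix a code of length $n$ on the halving forest network. Let $W_v$ be the message entering relay $v$, and let $W_\sigma=(W_v,v\in\sigma)$ for a set $\sigma$ of relays. If $v$ has depth $m$, then $H(W_v)\le na_m$, and $W_v$ determines the messages of all relays below $v$.

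The next lemma shows that selections under sibling relays are nearly independent at most depths.

\begin{lem}\label{lem:tel}
Let $Z$ be a fixed finite-valued function of $X^n$. Draw a uniform relay of depth $m-1$, two independent uniform children of it, and independent selections $\sigma,\sigma'$ under them. Let $b_m$ be the mean of $I(W_\sigma;W_{\sigma'}|Z)$ over these draws. Then $\sum_{m=1}^sp_mb_m\le2n\mu/s$.
\end{lem}

\begin{IEEEproof}
Let $H_m$ be the mean of $H(W_\sigma|Z)$ when $\sigma$ is a selection under a uniform relay of depth $m$. The recursive definition of selections gives $b_m=2H_m-H_{m-1}$. Hence
\[
\sum_{m=1}^s2^mb_m=2^{s+1}H_s-2H_0\le2^{s+1}na_s=2n\eta^3 .
\]
Divide by $2^{s+1}-2$ and use (\ref{eq:mu}).
\end{IEEEproof}

In case (A), let $\varphi(x)$ be the vector $(\rho(x,\hat x))_{\hat x}$, and let $\nu$ be its dimension. In case (B), let $\varphi(x)=x$. Put
\[
\Phi=(\varphi(X_1),\dots,\varphi(X_n)),\qquad P=\|\varphi(X)\|^2 .
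\]
Write $W^i=W_{\omega_i}$ and $Z_j=(W^1,\dots,W^j)$, and let $Z_j^{-i}$ be $Z_j$ without $W^i$. For a parameter $\tau>0$, the noisy estimates are
\[
Y_\ell=\sqrt\tau\;\Ex[\Phi|Z_{j_\ell}]+N_\ell,\qquad\ell=1,\dots,L .
\]
The variable $\Omega$ is independent of the source and the noises. Entropies, informations, norms and conditional expectations are computed for a fixed value of $\Omega$, good or not, and $\avg$ denotes the mean over $\Omega$.

We now bound the total influence of the probes on $Y_\ell$.

\begin{lem}\label{lem:inf}
If $s\ge\tau^2P^2/\eta^7$, then for each $\ell$,
\[
\avg\sum_{i=1}^{j_\ell}I(W^i;Y_\ell\mid Z_{j_\ell}^{-i})\le3C\eta n .
\]
\end{lem}

\begin{IEEEproof}
Write $j=j_\ell$. Given $U$, the probes are exchangeable. So the left side is at most $J_\ell\,\iota$, where
\[
\iota=\avg I(W^j;Y_\ell|Z_{j-1}).
\]
Since $\mu J_\ell\le C$, it suffices to prove $\iota\le3\eta n\mu$.

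The event that $\omega_j$ is coarse contributes at most $\eta\sum_mp_m\,na_{m-1}\le2\eta n\mu$ to $\iota$.

For the fine case, fix $U$, the probes $\omega_1,\dots,\omega_{j-1}$, and the pair $(m,v)$ drawn for $\omega_j$. Apply Lemma \ref{lem:key} with $Z=Z_{j-1}$ and $A=W_v$. The $B_k$ are the variables $W_\sigma$ for the possible fine probes $\sigma$ drawn from $v$, weighted by their probabilities. The resulting $g$ and $b$ are functions of $\Omega$. The pair $(m,v)$ is independent of $U$ and the earlier probes, so Lemma \ref{lem:tel} gives $\avg b\le2n\mu/s$.

To bound $g$, define for each fixed index $i$
\[
\gamma_i=\avg\big\|\Ex[\Phi|Z_i]-\Ex[\Phi|Z_{i-1}]\big\|^2 .
\]
Martingale increments are orthogonal, so $\sum_i\gamma_i\le nP$. With probability $\eta$, independently of everything fixed above, $\omega_j$ is the coarse probe $\{v\}$. In that event the squared norm of the $j$th increment equals $g$. Since $j$ is uniform on $w$ values,
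\[
\eta\,\avg g\le\avg\gamma_j\le nP/w\le nP\mu/\eta .
\]
By Lemma \ref{lem:key} and H\"older's inequality, the fine case contributes at most
\[
\Big(\frac{\tau nP\mu}{2\eta^2}\Big)^{2/3}\Big(\frac{2n\mu}{s}\Big)^{1/3}
=n\mu\Big(\frac{\tau^2P^2}{2\eta^4s}\Big)^{1/3}\le\eta n\mu .
\]
Adding the two contributions proves the claim.
\end{IEEEproof}

The last lemma extracts a PET constraint from the code. The decrements $\delta_i-\delta_{i+1}$ in its proof play the part of the density $y$ in (\ref{eq:sw}).

\begin{lem}\label{lem:pet}
Let $s\ge\tau^2P^2/\eta^7$ and put
\[
r_\ell=\tfrac1n\avg I(X^n;Y_1,\dots,Y_\ell).
\]
Then $\Lambda(\br)\le1+\theta$, where $\theta=(4+3LC)\eta/c_1$.
\end{lem}

\begin{IEEEproof}
Let $\delta_j=\avg H(W^j|Z_{j-1})$. By exchangeability, and because conditioning reduces entropy, $\delta_1\ge\delta_2\ge\dots\ge0$. The entropy of $W^1$ is at most $n$ times the size of $\omega_1$, so $\delta_1\le n\mu$. For fixed $j$, the mean dual total correlation of $Z_j$ is
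\begin{align}
\kappa_j&=\avg\Big[H(Z_j)-\sum_{i\le j}H(W^i|Z_j^{-i})\Big]\nonumber\\
&=\sum_{i\le j}\delta_i-j\delta_j=\sum_{i<j}i\,(\delta_i-\delta_{i+1}).\label{eq:kappa}
\end{align}
In particular $\kappa_j$ is nondecreasing.

Fix $\Omega$ and $\ell$, and write $j=j_\ell$ and $Y=(Y_1,\dots,Y_\ell)$. The vector $Y$ depends on $X^n$ only through $Z_j$, so $I(X^n;Y)=H(Z_j)-H(Z_j|Y)$. The chain rule gives $H(Z_j|Y)\ge\sum_iH(W^i|Z_j^{-i},Y)$. Hence
\begin{multline*}
I(X^n;Y)\le H(Z_j)-\sum_{i\le j}H(W^i|Z_j^{-i})\\+\sum_{i\le j}I(W^i;Y|Z_j^{-i}).
\end{multline*}
The components of $Y$ are independent given $Z_j$, so
\[
I(W^i;Y|Z_j^{-i})\le\sum_{k\le\ell}I(W^i;Y_k|Z_j^{-i}).
\]
Moreover, $Y_k$ depends on $Z_j$ only through $Z_{j_k}$. The $k$th term is therefore zero if $i>j_k$, and at most $I(W^i;Y_k|Z_{j_k}^{-i})$ otherwise. Averaging and using Lemma \ref{lem:inf}, we get
\begin{equation}\label{eq:r}
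r_\ell\le\kappa_{J_\ell}/n+3LC\eta .
\end{equation}

Put $J_0=1$, so that $\kappa_{J_0}=0$. By (\ref{eq:kappa}) and (\ref{eq:j}),
\begin{align*}
\sum_\ell\frac{\kappa_{J_\ell}-\kappa_{J_{\ell-1}}}{nc_\ell}
&\le\sum_\ell\frac{J_\ell}{nc_\ell}\,(\delta_{J_{\ell-1}}-\delta_{J_\ell})\\
&\le\Big(1+\frac{4\eta}{c_1}\Big)\frac{\delta_1}{n\mu}\le1+\frac{4\eta}{c_1}.
\end{align*}
The form $\Lambda$ has positive coefficients and $\Lambda(\one)=1/c_1$. Applying it to (\ref{eq:r}) completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:conv}]
Put $\zeta=2\sqrt{\nu/\tau}$ in case (A) and $\zeta=1/\tau$ in case (B). Choose the parameters in this order:\\
(1) $\tau$ with $\zeta\le\epsilon/2$;\\
(2) $\eta$ with $\theta\le1$ and $(C\eta+\theta)d_{\max}\le\epsilon/2$;\\
(3) $s\ge\tau^2P^2/\eta^7$;\\
(4) $K$ as in Lemma \ref{lem:net}.\\
None of these choices depends on the code.

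Let $Y_{\ell,i}$ be the part of $Y_\ell$ belonging to the $i$th source symbol, and form a reconstruction $\hat X_{\ell,i}$ from it. In case (B), take $Y_{\ell,i}/\sqrt\tau$, which is $\Ex[X_i|Z_{j_\ell}]$ plus independent noise of variance $1/\tau$. In case (A), take the letter that indexes the smallest coordinate of $Y_{\ell,i}$. The coordinates of $Y_{\ell,i}/\sqrt\tau$ are the posterior risks $\Ex[\rho(X_i,\hat x)|Z_{j_\ell}]$ plus noise. So the chosen letter exceeds the least risk by at most twice the largest absolute noise coordinate, whose mean is at most $\sqrt{\nu/\tau}$.

In both cases, the distortion of this reconstruction is at most $\zeta$ above that of the best decoder based on $Z_{j_\ell}$. If $\Omega$ is $\ell$-good, every sink created for it receives a function of $Z_{j_\ell}$, so it does no better than that decoder. If $\Omega$ is not $\ell$-good, that decoder still has distortion at most $d_{\max}$. Sinks were created in proportion to probability, so by Lemma \ref{lem:net},
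\[
\avg\frac1n\sum_i\Ex\rho(X_i,\hat X_{\ell,i})\le\bar d_\ell+C\eta d_{\max}+\zeta .
\]

Average the test channels from $X_i$ to $(\hat X_{1,i},\dots,\hat X_{L,i})$ over $\Omega$ and over a uniform index $i$. By convexity, the $\ell$th mutual information of the averaged channel is at most
\[
\avg\frac1n\sum_iI(X_i;\hat X_{1,i},\dots,\hat X_{\ell,i})\le r_\ell .
\]
Here $r_\ell$ is as in Lemma \ref{lem:pet}, and we used the independence of the $X_i$ and data processing. Thus $\br\in\cR(\bar\bd+(C\eta d_{\max}+\zeta)\one)$. By (\ref{eq:mix}), $(1-\theta)\br\in\cR(\bar\bd+\epsilon\one)$. By Lemma \ref{lem:pet}, $\Lambda((1-\theta)\br)\le1$. Hence $\bar\bd+\epsilon\one\in\cM(\bc)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Sufficiency is Theorem \ref{thm:ach}. If $\bd$ is achievable on every acyclic network of type $\bc$, Theorem \ref{thm:conv} gives $\bd+2\epsilon\one\in\cM(\bc)$ for every $\epsilon>0$. Since $\cM(\bc)$ is closed, it contains $\bd$.
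\end{IEEEproof}

The converse extends from max-flows to the whole lossless layered capacity region. Let the sinks of $G$ be divided into arbitrary nonempty classes $T_1,\dots,T_L$. Call a nondecreasing $\br\ge0$ \emph{deliverable} if independent messages of rates $r_\ell-r_{\ell-1}$ can be sent reliably, with $T_\ell$ decoding the first $\ell$ of them. Let $\cC(G)$ be the closure of the set of nonnegative vectors that lie below a deliverable one. The region of separate source and network coding is
\[
\mathcal{S}(G)=\operatorname{cl}\{\bd:\ \cR(\bd)\cap\cC(G)\ne\emptyset\}.
\]
No inner bound that depends on the network only through $\cC(G)$ can exceed it.

\begin{cor}
If $\bd\notin\mathcal{S}(G)$, there is a network $G'$ with $L$ sink classes and $\cC(G')=\cC(G)$ on which the class distortions $\bd$ are not achievable.
\end{cor}

\begin{IEEEproof}
Choose $\xi>0$ with $\bd'=\bd+\xi\one\notin\mathcal{S}(G)$. The set $\cC(G)$ is compact, convex and closed downward in the orthant, and it contains a positive multiple of $\one$. Suppose that points of $\cR(\bd')$ converge to a point of $\cC(G)$. For each $\theta\in(0,1)$, their multiples by $1-\theta$ eventually lie in $\cC(G)$. Then (\ref{eq:mix}) gives $\bd'\in\mathcal{S}(G)$, a contradiction.

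Hence a linear form strictly separates $\cC(G)$ from $\cR(\bd')$. Its coefficients can be taken nonnegative because $\cR(\bd')$ is closed upward, and then positive by a small perturbation. (If $\cR(\bd')$ is empty, any positive form will do.) Scale the form so that its maximum on $\cC(G)$ is $1$. It is now the form $\Lambda$ of some type $\bc$, and $\Lambda>1$ on $\cR(\bd')$. Therefore $\bd\notin\cM(\bc)$.

By Theorem \ref{main}, $\bd$ is not achievable on some network $G''$ of type $\bc$. Every $\br$ deliverable on $G$ has $\Lambda(\br)\le1$, so the link sharing in the proof of Theorem \ref{thm:ach} delivers it on $G''$ up to an arbitrarily small loss. Take $G'$ to be the disjoint union of $G$ and $G''$, with corresponding classes merged.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{sw} N. Sarshar and X. Wu, ``Joint network-source coding: An achievable region with diversity routing,'' arXiv preprint, Nov. 2005.

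\bibitem{acly} R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, 2000.

\bibitem{pet} A. Albanese, J. Bl\"omer, J. Edmonds, M. Luby, and M. Sudan, ``Priority encoding transmission,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.

\bibitem{ec} W. H. R. Equitz and T. M. Cover, ``Successive refinement of information,'' \emph{IEEE Trans. Inf. Theory}, vol. 37, 1991.

\bibitem{sws} M. Shao, X. Wu, and N. Sarshar, ``Rainbow network flow with network coding,'' in \emph{Proc. NetCod}, 2008.

\bibitem{cwj} P. A. Chou, Y. Wu, and K. Jain, ``Practical network coding,'' in \emph{Proc. Allerton Conf.}, 2003.

\bibitem{sk} D. Silva and F. R. Kschischang, ``Rank-metric codes for priority encoding transmission with network coding,'' in \emph{Proc. Canadian Workshop Inf. Theory}, 2007.

\bibitem{rw} A. K. Ramasubramonian and J. W. Woods, ``Multiple description coding and practical network coding for video multicast,'' \emph{IEEE Signal Process. Lett.}, vol. 17, 2010.

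\bibitem{oz} L. Ozarow, ``On a source-coding problem with two channels and three receivers,'' \emph{Bell Syst. Tech. J.}, vol. 59, 1980.

\bibitem{ppr} S. S. Pradhan, R. Puri, and K. Ramchandran, ``$n$-channel symmetric multiple descriptions, Part I: $(n,k)$ source-channel erasure codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.

\bibitem{tmd} C. Tian, S. Mohajer, and S. N. Diggavi, ``Approximating the Gaussian multiple description rate region under symmetric distortion constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009; arXiv:0810.3631.

\bibitem{tcds} C. Tian, J. Chen, S. N. Diggavi, and S. Shamai, ``Optimality and approximate optimality of source-channel separation in networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014; arXiv:1004.2648.

\bibitem{yz} R. W. Yeung and Z. Zhang, ``On symmetrical multilevel diversity coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, 1999.

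\bibitem{ny} C. K. Ngai and R. W. Yeung, ``Multisource network coding with two sinks,'' in \emph{Proc. ICCCAS}, 2004.

\bibitem{cb} Y. Cassuto and J. Bruck, ``Network coding for non-uniform demands,'' in \emph{Proc. IEEE ISIT}, 2005.

\bibitem{han} T. S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Inf. Control}, vol. 36, 1978.

\bibitem{gsv} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.

\bibitem{eldan} R. Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probab. Theory Related Fields}, vol. 176, 2020.

\bibitem{em} A. El Alaoui and A. Montanari, ``An information-theoretic view of stochastic localization,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.

\bibitem{rim} B. Rimoldi, ``Successive refinement of information: Characterization of the achievable rates,'' \emph{IEEE Trans. Inf. Theory}, vol. 40, 1994.

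\bibitem{eff} M. Effros, ``Distortion-rate bounds for fixed- and variable-rate multiresolution source codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, 1999.

\bibitem{lyc} S.-Y. R. Li, R. W. Yeung, and N. Cai, ``Linear network coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.

\end{thebibliography}

\end{document}
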